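# GENERIC SOLVABILITY OF SYMMETRIC SCALAR VARIATIONAL PROBLEMS: A CLASSIFICATION OF THE SYMMETRY GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar Dirichlet problems for integrals $\int_\Omega f(x,\nabla u)\,dx$ in dimension $n\ge2$. The integrand is continuous, has $p$-growth with $p>1$, and is invariant in the gradient variable under a closed group $G\subset O(n)$. No convexity is assumed, and the space of integrands carries the uniform metric. We show that the generic problem is well-posed for every boundary datum if and only if $G$ fixes a nonzero vector. It is solvable for every boundary datum if and only if $G$ fixes a nonzero vector or has an orbit spanning $R^n$. For all other groups, including the group $\{\pm I\}$ of even integrands, the generic problem with zero boundary datum has no solution.

2020 *Mathematics Subject Classification.* 49J10, 49J45, 49K40, 54E52.

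*Key words and phrases.* Baire category, nonconvex integrand, point group, relaxation, well-posedness.

## 1. Introduction

Let $n\ge2$, $1<p<\infty$, let $\Omega\subset R^n$ be a bounded Lipschitz domain and let $u_0\in W^{1,p}(\Omega)$. The set $X=u_0+W^{1,p}_0(\Omega)$ is complete in the metric $\rho(u,v)=\|\nabla u-\nabla v\|_{L^p}$. Let $\mathcal M$ consist of the continuous functions $f:\bar\Omega\times R^n\to R^1$ which satisfy, with a constant $C=C_f>0$,

$$C^{-1}|\xi|^p-C\le f(x,\xi)\le C(1+|\xi|^p).\tag{1.1}$$

Write $\|f-g\|=\sup|f-g|$. The metric $\min\{1,\|f-g\|\}$ is complete on $\mathcal M$. A closed subgroup $G\subset O(n)$ determines the closed subspace

$$\mathcal M_G=\{f\in\mathcal M:\ f(x,Q\xi)=f(x,\xi)\text{ for all }x,\ \xi\text{ and all }Q\in G\}.$$

For $f\in\mathcal M_G$ we study the problem

$$I_f(u)=\int_\Omega f(x,\nabla u)\,dx\to\min,\quad u\in X.\tag{$P_f$}$$

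We call it *well-posed* if it has a unique solution and every minimizing sequence converges to this solution in $X$. Since $|I_f-I_g|\le|\Omega|\,\|f-g\|$, approximate solutions of nearby problems are then also close to the solution. A property is *generic* if it holds on a residual set, that is, on a set containing a dense $G_\delta$ set.

Without convexity, minimizing sequences may oscillate and $(P_f)$ may have no solution. Individual existence theorems need special structure [4, 9, 11]. Ioffe and Zaslavski [14] discovered that convexity can be dispensed with if one asks only for generic well-posedness; see also [18]. Density results in which a lower order term or a norm is perturbed can be found in [2, 3, 5].

Motivated by crystallography [16], Zaslavski [19, 20] introduced symmetry into this theory. For a continuous involution $T$ of a complete metric space, he proved that a generic $T$-invariant lower semicontinuous function, bounded from below, attains its minimum, and that the minimization problem is well-posed up to $T$. Variational principles for group invariant functions are also studied in [8].

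These results do not cover symmetric integrands. The perturbation in [20] is not an integral functional. The usual integral perturbation $|\xi-\nabla\bar u(x)|$ is not invariant. Its symmetrization fixes only the orbit of the gradient, and the gradient remains free to oscillate within that orbit, as it does in a twinned crystal.

It turns out that the answer depends on the group. Call $G$ *polar* if it fixes a nonzero vector. Call a vector $\xi$ *spanning* if its orbit $G\xi$ spans $R^n$, and call $G$ *spanning* if such a vector exists. We prove the following trichotomy.

1. If $G$ is polar, then for every $u_0$ the generic problem is well-posed (Theorem 4.1).
2. If $G$ is spanning and not polar, then for every $u_0$ the generic problem has a solution. For $u_0=0$ it has uncountably many (Theorem 5.1).
3. If $G$ is neither polar nor spanning and $u_0=0$, then the generic problem has no solution (Theorem 7.1).

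The third case includes the involution $Tu=-u$ of $W^{1,p}_0(\Omega)$. Thus the conclusion of [20] is reversed when one passes from even functionals to even integrands. Of the 32 crystallographic point groups, ten belong to the first case, twenty to the second and two to the third.

The residual sets may depend on $u_0$, and in the third case we do not treat nonzero boundary data. Our problems are scalar, so the results do not settle Ball's vectorial problem on attainment for elastic crystals [1].

The existence proofs rest on a variational principle established in Section 3. It exploits the fact that a rapidly oscillating symmetric perturbation can act, modulo a null Lagrangian, as a nonsymmetric one. In the second case this principle applies only where the stress is nonzero. The remaining region is handled by a conformal change of a Finsler metric which drives long geodesics into a thin set.

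Several classical ideas are used as well. These are the generic continuity of solution sets [10], strong convergence at extreme points [17], the attraction of geodesics by cheap lines as in Hedlund's example [13], and the Baire category method for differential inclusions [7, 15].

## 2. The relaxed problem

Put $q=p/(p-1)$. We denote open balls by $B(x,r)$ and set $B=B(0,1)$. Let $\bar f$ be the convex envelope of $f\in\mathcal M_G$ in the variable $\xi$. The following facts are standard [6].

- We have $\bar f\in\mathcal M_G$ and $\|\bar f-\bar g\|\le\|f-g\|$. For each $(x,\xi)$ there is a finite convex combination with positive weights such that
$$\xi=\sum\lambda_i\xi_i,\qquad \bar f(x,\xi)=\sum\lambda_if(x,\xi_i).\tag{2.1}$$
- We have $\inf_X I_f=\min_X I_{\bar f}$. The set $S(f)$ of minimizers of $I_{\bar f}$ is nonempty, convex and weakly compact. Minimizing sequences of $I_f$ or $I_{\bar f}$ are bounded, and their weak cluster points lie in $S(f)$.

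A point $\xi$ is *flat* for a convex function if it is the midpoint of a nondegenerate segment on which the function is affine. We say that $u\in S(f)$ is *flat at* $x$ if $\nabla u(x)$ is flat for $\bar f(x,\cdot)$. We call $u$ *sharp* if it is flat only on a null set.

**Lemma 2.1.** *A sharp $u\in S(f)$ solves $(P_f)$. If all elements of $S(f)$ are sharp, then $(P_f)$ is well-posed.*

*Proof.* In (2.1) the function $\bar f(x,\cdot)$ is affine on the convex hull of the $\xi_i$. Hence $f=\bar f$ at every point which is not flat, and the first assertion follows.

Suppose that all elements of $S(f)$ are sharp. If $u,v\in S(f)$, then $(u+v)/2$ is flat almost everywhere on $\{\nabla u\ne\nabla v\}$. So $S(f)=\{u\}$, and every minimizing sequence $v_k$ converges weakly to $u$.

Let $(\mu_x)$ be the Young measure of a subsequence of $\nabla v_k$. For almost every $x$, its barycenter is $\nabla u(x)$ and equality holds in Jensen's inequality for $\bar f(x,\cdot)$. Thus $\mu_x$ is carried by the convex set on which $\bar f(x,\cdot)$ agrees with a supporting affine function at $\nabla u(x)$. As $\nabla u(x)$ is an extreme point of this set, $\mu_x$ is a Dirac mass.

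Therefore $\nabla v_k\to\nabla u$ in measure. Together with $I_{\bar f}(v_k)\to I_{\bar f}(u)$ and (1.1), this makes $|\nabla v_k|^p$ equi-integrable. Hence $v_k\to u$ in $X$. $\square$

We call $f\in\mathcal M_G$ *stable* if

$$\rho(u,S(g))\to0\ \text{ as }g\to f\text{ in }\mathcal M_G,\quad\text{for every }u\in S(f).$$

We call $f$ *regular* if it is stable and $\bar f(x,\cdot)$ is differentiable for every $x$.

**Lemma 2.2.** *A generic $f\in\mathcal M_G$ is regular.*

*Proof.* Let $\{w_j\}$ be dense in $X$. If $f_k\to f$ and $v_k\in S(f_k)$, then $v_k$ is a minimizing sequence for $I_{\bar f}$. Hence the functions $f\mapsto\rho(w_j,S(f))$ are lower semicontinuous, and a generic $f$ is a continuity point of all of them. For such $f$, every $u\in S(f)$ and every $j$,

$$\limsup_{g\to f}\rho(u,S(g))\le\rho(u,w_j)+\rho(w_j,S(f))\le2\rho(u,w_j).$$

So $f$ is stable.

Let $\mathcal O_k$ be the open set of all $f$ for which there is $t>0$ such that

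$$\bar f(x,\xi+t\nu)+\bar f(x,\xi-t\nu)-2\bar f(x,\xi)<t/k\qquad(x\in\bar\Omega,\ |\xi|\le k,\ |\nu|=1).$$

By convexity and Dini's theorem, $f\in\bigcap_k\mathcal O_k$ if and only if $\bar f$ is differentiable in $\xi$. This holds whenever $f$ is differentiable in $\xi$, because every subgradient of $\bar f(x,\cdot)$ at $\xi$ then equals $\nabla_\xi f(x,\xi_1)$, with $\xi_1$ from (2.1). Such $f$ are dense: approximate uniformly by a smooth function and average over $G$. $\square$

Suppose that $\bar f$ is differentiable in $\xi$ and $u\in S(f)$. The *stress*

$$\sigma(x)=\nabla_\xi\bar f(x,\nabla u(x))$$

belongs to $L^q$ and satisfies $\operatorname{div}\sigma=0$. Put

$$L(x,\xi)=\bar f(x,\nabla u(x))+\sigma(x)\cdot(\xi-\nabla u(x)).\tag{2.2}$$

Then $L\le\bar f\le f$, and $\int_\Omega L(x,\nabla v)\,dx=I_{\bar f}(u)$ for all $v\in X$. If $v\in S(f)$, it follows that $\bar f(x,\nabla v)=L(x,\nabla v)$ almost everywhere. Hence $\sigma$ does not depend on the choice of $u$.

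For $f\in\mathcal M_G$ set

$$m_f(x)=\min f(x,\cdot),\qquad A_f(x)=\operatorname{argmin}f(x,\cdot),$$
$$Z_f(x)=\operatorname{conv}A_f(x)=\operatorname{argmin}\bar f(x,\cdot).$$

The sets $A_f(x)$ are compact, $G$-invariant and upper semicontinuous in $(f,x)$. They are uniformly bounded when $f$ stays within distance 1 of a given integrand. Write $K(\xi)=\operatorname{conv}(G\xi)$.

**Lemma 2.3.** *Let $f\in\mathcal M_G$, $\epsilon\in(0,1)$ and $F\subset O\subset\Omega$, where $F$ is compact and $O$ is open. Let $M:F\to R^n$ be continuous, with $f(x,M(x))\le m_f(x)+\epsilon$. Then there is $g\in\mathcal M_G$ such that $\|g-f\|\le2\epsilon$, $g(x,\cdot)=f(x,\cdot)$ for $x\notin O$, and for $x\in F$*

$$A_g(x)=GM(x),\qquad g(x,\xi)-m_g(x)\ge c\operatorname{dist}(\xi,GM(x)),\tag{2.3}$$
$$\bar g(x,\xi)-m_g(x)\ge c\operatorname{dist}(\xi,Z_g(x)).\tag{2.4}$$

*The constant $c>0$ depends only on $f$ and $\epsilon$.*

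*Proof.* Extend $M$ continuously to $\bar\Omega$ and put

$$h=\max\{f,m_f+\epsilon\}+\epsilon\min\{1,\operatorname{dist}(\xi,GM(x))\}.$$

Take $g=f+\chi(x)(h-f)$, where $\chi\in C_c(O;[0,1])$ equals 1 on $F$. Then (2.3) follows from the last term of $h$ for bounded $\xi$, and from (1.1) for large $\xi$. It implies (2.4) because the distance to a convex set is convex. $\square$

We shall combine this lemma with the following consequence of continuity.

**(C)** Given $f$ and $\epsilon,\delta>0$, there are finitely many disjoint closed cubes $D_j\subset\Omega$ and nonempty open sets $V_j\subset R^n$ such that $|\Omega\setminus\bigcup D_j|<\delta$ and $f<m_f+\epsilon$ on each $D_j\times V_j$.

## 3. A generic variational principle

**Theorem 3.1.** *Let $G$ be any closed subgroup of $O(n)$, let $f\in\mathcal M_G$ be regular and let $u\in S(f)$. Then the set of points where $u$ is flat and $\sigma\ne0$ is null. If $G$ is polar, then $u$ is sharp.*

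The proof uses the following construction.

**Lemma 3.2.** *There is $c_n>0$, depending only on $n$, with the following property. Let $\Phi\in C^1(R^n)$ be nonnegative and vanish on a segment $[-\beta\nu,\beta\nu]$, where $\beta>0$ and $|\nu|=1$. Let $e\in R^n\setminus\{0\}$ and $r>0$. Then for every sufficiently small $t>0$ there are $a,\varphi\in C_c^\infty(B)$ and $b\in C_c^\infty(B;R^n)$ such that*

$$|a|\le r,\qquad|b|\le2,\qquad\operatorname{div}(ae-tb)=0,\tag{3.1}$$
$$\int_B\big(a\,e\cdot\nabla\varphi+2\Phi(\nabla\varphi)\big)\,dx<-c_n\beta t|B|.\tag{3.2}$$

*Proof.* Rescaling $a$ and $r$, we may assume $|e|=1$. Fix a nonzero radial $\zeta\in C_c^\infty(B)$ with $|\nabla\zeta|\le1$. Put $\psi=\partial_e\zeta$ and $c_n=(4|B|)^{-1}\int\psi^2$. For $\ell\in(0,1)$ write $s=x\cdot\nu/\ell$ and define

$$\chi=\zeta\cos s\ \text{ if }e\cdot\nu=0,\qquad\chi=\frac{\ell}{e\cdot\nu}\,\psi\sin s\ \text{ if }e\cdot\nu\neq0.$$

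In both cases $\partial_e\chi=\psi\cos s+O(\ell)$ and $|\partial_\nu\chi|\le C_0/\ell$, with $C_0$ independent of $\ell$. Take $\ell=C_0t/r$ and

$$a=t\,\partial_\nu\chi,\qquad b=(\partial_e\chi)\,\nu,\qquad\varphi=-\beta\ell\psi\sin s.$$

Then (3.1) holds for small $t$, and $\nabla\varphi=-\beta\psi(\cos s)\nu+O(\ell)$. Both $\Phi$ and $\nabla\Phi$ vanish on the segment, so $\Phi(\nabla\varphi)=o(\ell)=o(t)$ uniformly. Finally,

$$\int_Ba\,e\cdot\nabla\varphi=t\int_Bb\cdot\nabla\varphi=-\beta t\big(2c_n|B|+o(1)\big).$$

This gives (3.2). $\square$

*Proof of Theorem 3.1.* For the first assertion put $e(x)=\sigma(x)$. For the second put $e(x)=e_0$, where $e_0$ is a unit vector fixed by $G$.

Suppose that the assertion fails. Then there are $\beta>0$ and a measurable set $E\subset\Omega$ with $|E|>0$ such that $\nabla u$ and $\sigma$ are bounded on $E$ and, for each $x\in E$, $e(x)\ne0$ and $\bar f(x,\cdot)$ is affine on a segment of length $2\beta$ centered at $\nabla u(x)$.

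*Step 1: an invariant function which is affine up to the excess $f-L$.* Let $L$ be given by (2.2). By (1.1), there is $N>0$ such that

$$2L\le f+N\quad\text{and}\quad|\xi|\le f-L+N\quad\text{on }E\times R^n.$$

In the first case put $\Theta=\min\{f,N\}$. Then $|\Theta-L|\le f-L$ on $E\times R^n$. In the second case put $\Theta=\max\{-N,\min\{e_0\cdot\xi,N\}\}$. Then $|\Theta-e_0\cdot\xi|\le f-L$ on $E\times R^n$.

In both cases $\Theta$ is bounded, continuous and $G$-invariant, and there is a bounded measurable function $c$ on $E$ such that

$$|\Theta(x,\xi)-c(x)-e(x)\cdot\xi|\le(f-L)(x,\xi)\qquad(x\in E).\tag{3.3}$$

Set $c=0$ and $e=0$ outside $E$. For $a\in C_c(\Omega)$ with $|a|\le1$ put

$$g=f+a\Theta\in\mathcal M_G,\qquad L_a=L+a(c+e\cdot\xi),\qquad\omega=\|\Theta\|\,|a|\,1_{\Omega\setminus E}.$$

By (3.3), $L_a-\omega\le g\le L_a+2(f-L)+\omega$. Since $L$ and $L_a$ are affine in $\xi$,

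$$L_a-\omega\le\bar g\le L_a+2(\bar f-L)+\omega.\tag{3.4}$$

Let $v\in S(g)$ and $\varphi\in C_c^\infty(\Omega)$. We have $I_{\bar g}(v)\le I_{\bar g}(u+\varphi)$, and the integral of $L$ is constant on $X$. Hence (3.4) gives

$$\int_\Omega a\,e\cdot\nabla(v-u)\le\int_\Omega J(a,\varphi),\tag{3.5}$$

where

$$J(a,\varphi)=a\,e\cdot\nabla\varphi+2(\bar f-L)(x,\nabla u+\nabla\varphi)+2\omega.$$

*Step 2: the choice of $a$ and $\varphi$.* Fix $r\in(0,1)$. Almost every $y\in E$ is a density point of $E$, an $L^p$-Lebesgue point of $\nabla u$, and an $L^q$-Lebesgue point of $\sigma$ and $e$. For such $y$, Lemma 3.2 applies to $e(y)$ and

$$\Phi(\eta)=(\bar f-L)(y,\nabla u(y)+\eta)$$

for all $t$ below some $t(y)>0$. Fix $t>0$ such that the set $E_t=\{y:t(y)>t\}$ has outer measure greater than $|E|/2$.

For $y\in E_t$, transplant the functions of Lemma 3.2 to $B(y,\lambda)$ as

$$a((x-y)/\lambda),\qquad b((x-y)/\lambda),\qquad\lambda\varphi((x-y)/\lambda),$$

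and keep their names. By the choice of $y$, the continuity of $\bar f$ and (1.1), the mean of $J(a,\varphi)$ over $B(y,\lambda)$ converges as $\lambda\to0$ to the left side of (3.2) divided by $|B|$. Thus for all small $\lambda$,

$$\int_{B(y,\lambda)}J(a,\varphi)\le-c_n\beta t|B(y,\lambda)|,\qquad\int_{B(y,\lambda)}|e-e(y)|^q\le t^q|B(y,\lambda)|.\tag{3.6}$$

By Vitali's covering theorem, there are finitely many disjoint balls of this kind in $\Omega$ whose union $U$ satisfies $|U|>|E|/2$. Let $a,b,\varphi$ now denote the sums of the corresponding functions, and let $v\in S(f+a\Theta)$.

On each ball, (3.1) gives $\int a\,e(y)\cdot\nabla(v-u)=t\int b\cdot\nabla(v-u)$. Therefore (3.5), (3.6) and Hölder's inequality yield

$$c_n\beta t|U|\le\Big|\int_Ua\,e\cdot\nabla(v-u)\Big|\le3t|U|^{1/q}\rho(u,v).$$

We conclude that

$$\rho(u,S(f+a\Theta))\ge\tfrac13c_n\beta(|E|/2)^{1/p},\qquad\|a\Theta\|\le r\|\Theta\|.$$

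As $r$ is arbitrary, this contradicts the stability of $f$. $\square$

## 4. The first generic result

**Theorem 4.1.** *Let $G$ be polar and $u_0\in W^{1,p}(\Omega)$. Then $(P_f)$ is well-posed for a generic $f\in\mathcal M_G$.*

*Proof.* A generic $f$ is regular by Lemma 2.2. All elements of $S(f)$ are then sharp by Theorem 3.1, and Lemma 2.1 applies. $\square$

The same argument gives a result in which only a scalar weight is perturbed. Such a perturbation preserves every symmetry of $f(x,\cdot)$, linear or not.

**Theorem 4.2.** *Let $u_0\in W^{1,p}(\Omega)$ and $f\in\mathcal M$. Assume that each $f(x,\cdot)$ is differentiable and has exactly one global minimum point. Then $(P_{wf})$ is well-posed for a generic positive $w\in C(\bar\Omega)$.*

*Proof.* If $w_k\to w>0$ uniformly and $v_k\in S(w_kf)$, then $v_k$ is bounded and is a minimizing sequence for $I_{w\bar f}$. So the proof of Lemma 2.2 shows that, for a generic $w$, the integrand $wf$ is stable under changes of the weight. It also shows that $w\bar f$ is differentiable in $\xi$.

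Repeat the proof of Theorem 3.1 for $wf$, taking $\Theta=wf$ and $c+e\cdot\xi=L$ on all of $\Omega$. Then (3.4) holds with $\omega=0$, and the perturbed integrand is $(1+a)wf$ with $|a|\le r$. Step 2 shows that each $u\in S(wf)$ is flat only on a null subset of $\{\sigma\ne0\}$.

Where $\sigma=0$, the gradient is the unique minimum point of $\bar f(x,\cdot)$, which is not flat. Lemma 2.1 completes the proof. $\square$

## 5. The second generic result

In this section and the next, $G$ is spanning and not polar. We give $S(f)$ the metric of $L^p(\Omega)$, in which it is compact.

**Theorem 5.1.** *Let $G$ be spanning and not polar, and let $u_0\in W^{1,p}(\Omega)$. For a generic $f\in\mathcal M_G$, the solutions of $(P_f)$ form a residual subset of $S(f)$. In particular, a solution exists. If $u_0=0$, there are uncountably many solutions.*

The theorem is proved in Section 6, with the help of the three lemmas below.

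Since $G$ is not polar, the Haar average of every orbit is zero. This has two consequences. First, $0\in Z_f(x)$ for all $f$ and $x$. Second, $0\in\operatorname{int}K(\xi)$ for every spanning $\xi$, because a linear function which is nonnegative on $G\xi$ must vanish there.

**Lemma 5.2.** *For a generic $f\in\mathcal M_G$, the set $A_f(x)$ is the orbit of a spanning vector for almost every $x$.*

*Proof.* Spanning vectors form an open set. This set is dense, since some polynomial $\det(Q_1\xi,\dots,Q_n\xi)$ with $Q_i\in G$ is nonzero.

Let $\Omega_k(f)$ consist of those $x\in\Omega$ for which all points of $A_f(x)$ are spanning and $\operatorname{dist}(\xi,G\xi')<1/k$ for all $\xi,\xi'\in A_f(x)$. This condition is open in $(f,x)$. By Fatou's lemma, the set $\{f:|\Omega\setminus\Omega_k(f)|<1/i\}$ is open. It is dense by (C) and Lemma 2.3, with $M$ equal on $D_j$ to a spanning vector from $V_j$. Intersect these sets over all $i$ and $k$. $\square$

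Let $K$ be a compact convex set with $0\in\operatorname{int}K$, and let $h_K(z)=\max_{\xi\in K}\xi\cdot z$. For a bounded lower semicontinuous function $a\ge1$ on $R^n$ and $y,z\in\bar B$ put

$$\Delta_a(y,z)=\inf_\gamma\int a(\gamma)h_K(\gamma')\,dt,$$

where $\gamma$ runs over Lipschitz curves in $\bar B$ from $y$ to $z$. The function $\Delta_a$ satisfies the triangle inequality and is Lipschitz. The cost of a curve is lower semicontinuous under uniform convergence of equi-Lipschitz curves, so the infimum is attained. We call the minimizing curves $a$-geodesics.

**Lemma 5.3.** *For each $r\in(0,1)$ there exist a continuous $a:R^n\to[1,1+2r]$, an open set $H\subset B$ with $|H|\ge2^{-n-1}|B|$, and $\kappa>0$ such that*

$$\Delta_a(y,x)+\Delta_a(x,z)\ge\Delta_a(y,z)+\kappa\qquad(x\in H,\ y,z\in\partial B).\tag{5.1}$$

*Proof.* Choose $c_0,c_1>0$ with $c_0|z|\le h_K(z)\le c_1|z|$, and put $\eta=c_0r/(32c_1)$. Take a finite $\eta$-net in $\bar B$. Let $\Gamma_1$ be the union of the segments joining its points, and let $k$ be their number. Choose a finite set $P\subset\Gamma_1$ such that every component of $\Gamma_1\setminus P$ has diameter less than $c_0/(4kc_1)$.

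Call a lower semicontinuous function $a$ *admissible* if $a=1$ on $\Gamma_1$ and $1+r\le a\le1+2r$ elsewhere. We claim that, for admissible $a$, every $a$-geodesic from $y$ to $z$ with $|z-y|\ge1/2$ meets $P$.

Parametrize the geodesic so that $h_K(\gamma')=1$. Its duration is at least $h_K(z-y)\ge c_0/2$. A path through the net points nearest to $y$ and $z$ shows that

$$\Delta_a(y,z)\le h_K(z-y)+8c_1\eta.$$

So the time spent outside $\Gamma_1$ is at most $8c_1\eta/r=c_0/4$. The geodesic therefore spends time at least $c_0/(4k)$ on one of the segments.

Consider the subarc between its first and last points $y',z'$ on this segment. By comparison with the segment, its cost is at most $h_K(z'-y')$, which is at most its duration. Hence the subarc spends no time outside the closed set $\Gamma_1$, and its duration equals $h_K(z'-y')$. It is thus a connected subset of $\Gamma_1$ of diameter at least $c_0/(4kc_1)$, and it meets $P$. This proves the claim.

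Let $a_1=1+r1_{R^n\setminus\Gamma_1}$. Choose one $a_1$-geodesic for each ordered pair of points of $P$, and let $\Gamma$ be the union of these curves with $\Gamma_1$. This set is compact, and it is null because $n\ge2$. The function $a_2=a_1+r1_{R^n\setminus\Gamma}$ is admissible, and $\Delta_{a_2}=\Delta_{a_1}$ on $P\times P$. Consequently every $a_2$-geodesic between points of $P$ lies in $\Gamma$.

Choose an open set $H$ of the required measure with $\bar H\subset B(0,1/2)\setminus\Gamma$. Suppose that

$$\Delta_{a_2}(y,x)+\Delta_{a_2}(x,z)=\Delta_{a_2}(y,z)$$

for some $x\in\bar H$ and $y,z\in\partial B$. Then a geodesic from $y$ to $z$ passes through $x$. By the claim it meets $P$ both before and after $x$. So $x\in\Gamma$, a contradiction. By compactness, (5.1) holds for $a_2$ with some positive constant $2\kappa$.

Finally, take continuous functions $1\le b_i\uparrow a_2$. A subsequence of $b_i$-geodesics from $y$ to $z$, parametrized with constant speed on $[0,1]$, converges uniformly. For every $j$, the $b_j$-cost of the limit is at most $\lim_i\Delta_{b_i}(y,z)$. By monotone convergence, $\Delta_{b_i}\uparrow\Delta_{a_2}$. The convergence is uniform by Dini's theorem, so we may take $a=b_i$ with $i$ large. $\square$

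We use the following regularity theorem of Giaquinta and Giusti [12]. A scalar local minimizer $v\in W^{1,p}(B(0,2))$ of an integral with a continuous integrand satisfying (1.1) is locally Hölder continuous. Its Hölder exponent and seminorm on $\bar B$ are controlled by $n,p,C$ and a bound on $\|\nabla v\|_{L^p}$.

**Lemma 5.4.** *Let $K,a,\kappa$ be as in Lemma 5.3 and let $C,\Lambda>0$. There is $\theta>0$ such that every local minimizer $v$ as above with*

$$\int_{B(0,2)}|\nabla v|^p\le\Lambda|B(0,2)|,\qquad\int_{B(0,2)}\operatorname{dist}(\nabla v,aK)\le\theta|B(0,2)|$$

*satisfies $v(z)-v(y)\le\Delta_a(y,z)+\kappa/2$ for all $y,z\in\bar B$.*

*Proof.* Otherwise there are counterexamples $v_k$ of mean zero with $\theta=1/k$. A subsequence converges weakly in $W^{1,p}$ and uniformly on $\bar B$ to a function $v$. By weak lower semicontinuity, $\nabla v\in aK$ almost everywhere. Mollifying and integrating along curves, we obtain $v(z)-v(y)\le\Delta_a(y,z)$ on $\bar B\times\bar B$. This contradicts the uniform convergence. $\square$

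## 6. Proof of Theorem 5.1

Call $x\in\Omega$ *slack* for $g\in\mathcal M_G$ if there are an open ball $B'\subset\Omega$ containing $x$, a function $v\in S(g)$ and $\tau>0$ such that

$$B(\nabla v(y),\tau)\subset Z_g(y)\quad\text{for almost every }y\in B'.\tag{6.1}$$

Let $\mathcal W$ be the interior, in $\mathcal M_G\times\Omega$, of the set of pairs $(g,x)$ with $x$ slack for $g$. Put $W(g)=\{x:(g,x)\in\mathcal W\}$. Since $\mathcal W$ is open,

$$|W(f)\setminus W(g)|\to0\quad\text{as }g\to f.\tag{6.2}$$

In particular, $g\mapsto|W(g)|$ is lower semicontinuous. A generic $f$ is therefore a continuity point of this function, is regular, and satisfies the conclusion of Lemma 5.2. Fix such an $f$ for the rest of the section, and let $\sigma$ be its stress.

**Lemma 6.1.** *The set $E=\{\sigma=0\}\setminus W(f)$ is null.*

*Proof.* Suppose that $|E|>0$. Fix $u\in S(f)$, so that $\nabla u\in Z_f$ almost everywhere on $E$. For each $\epsilon\in(0,1/3)$ we shall find $g'\in\mathcal M_G$ with

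$$\|g'-f\|\le3\epsilon,\qquad|W(g')\cap E|\ge2^{-2n-4}|E|.\tag{6.3}$$

In view of (6.2), this contradicts the continuity of $|W(\cdot)|$ at $f$.

*Step 1: the constants.* For almost every $x\in E$ we have $A_f(x)=G\xi$ with $\xi$ spanning. Take a small $r\in(0,1)$ and put $M=(1+r)\xi$. Then $Z_f(x)\subset\operatorname{int}K(M)$, and for all $y$ near $x$,

$$Z_f(y)\subset K(M),\qquad f(y,sM)<m_f(y)+\epsilon\quad(1\le s\le1+2r).\tag{6.4}$$

Hence there are finitely many disjoint compact sets $E_j\subset E$, of total measure greater than $|E|/2$, such that (6.4) holds in a neighborhood of $E_j$ with a fixed pair $M_j,r_j$. Let $a_j,H_j,\kappa_j$ be given by Lemma 5.3 for $K_j=K(M_j)$ and $r_j$. Denote the corresponding distance by $\Delta_j$.

All $g$ with $\|g-f\|\le1$, and their convex envelopes, satisfy (1.1) with a common constant $C$. There is also $C_1>0$ such that $\int_\Omega|\nabla v|^p\le C_1$ for all such $g$ and all $v\in S(g)$. Put $\Lambda=8C_1/|E|$. Choose $\theta>0$ so that Lemma 5.4 holds for every $j$. Choose $\mu\in(1/2,1)$ so that

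$$(1-\mu)\max\Delta_j<(\mu-1/2)\kappa_j\quad\text{for all }j.\tag{6.5}$$

*Step 2: the perturbation.* Let $\delta>0$; it will be chosen small with the preceding data fixed. Take disjoint open sets $O_j$ with $E_j\subset O_j\subset\Omega$, on which (6.4) holds, such that their union $O$ satisfies $|O\setminus E|<\delta$.

By Vitali's theorem there are finitely many disjoint closed balls $B_i=\bar B(x_i,2\lambda_i)$, each contained in some $O_j$ with $j=j(i)$, whose union $F$ satisfies $|O\setminus F|<\delta$ and $|F|>|E|/2$. Define

$$M(x)=a_j\big((x-x_i)/\lambda_i\big)M_j\qquad(x\in B_i,\ j=j(i)),$$

and let $g$ be given by Lemma 2.3. For $x\in B_i$,

$$Z_g(x)=a_j\big((x-x_i)/\lambda_i\big)K_j\supset Z_f(x).$$

Let $g''\in\mathcal M_G$ and $x\in F$. By (2.3) and invariance, $A_{g''}(x)$ contains the orbit of a point within distance $2\|g''-g\|/c$ of $M(x)$. The sets $Z_g(x)$, $x\in F$, contain a common ball centered at the origin. Comparing support functions, we find an open neighborhood $\mathcal U$ of $g$, of radius less than $\min\{\delta,\epsilon\}$, such that

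$$Z_{g''}(x)\supset\tfrac{1+\mu}2Z_g(x)\qquad(g''\in\mathcal U,\ x\in F).\tag{6.6}$$

Choose a stable $g'\in\mathcal U$ and a function $v\in S(g')$.

*Step 3: an energy estimate.* We have $I_{\bar g}(v)\le I_{\bar g}(u)+2\delta|\Omega|$. Outside $O$ we have $\bar g=\bar f$, and so

$$\bar g(x,\nabla v)-\bar g(x,\nabla u)\ge\sigma\cdot\nabla(v-u).$$

Since $\operatorname{div}\sigma=0$, it follows that

$$\int_O(\bar g(x,\nabla v)-m_g)\le\int_O\big(\bar g(x,\nabla u)-m_g+\sigma\cdot\nabla(v-u)\big)+2\delta|\Omega|.$$

The integrand on the right vanishes almost everywhere on $E\cap F$, and $|O\setminus(E\cap F)|<2\delta$. By (1.1), Hölder's inequality and the bound $C_1$, the right side tends to zero with $\delta$. By (2.4), so does $\int_F\operatorname{dist}(\nabla v,Z_g)$. Fix $\delta<2^{-2n-4}|E|$ so small that this last integral is less than $\theta|E|/8$.

Call $B_i$ *good* if

$$\int_{B_i}|\nabla v|^p<\Lambda|B_i|,\qquad\int_{B_i}\operatorname{dist}(\nabla v,Z_g)<\theta|B_i|.\tag{6.7}$$

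Each inequality fails on balls of total measure at most $|E|/8$. The good balls therefore have total measure at least $|E|/4$. Since $g'$ is stable, it has a neighborhood $\mathcal U'\subset\mathcal U$ such that for each $g''\in\mathcal U'$ some $v''\in S(g'')$ satisfies (6.7) on all the good balls.

*Step 4: slack points.* Fix such $g'',v''$ and a good ball $B_i$, and put $j=j(i)$. Lemma 5.4 applies to $V(y)=v''(x_i+\lambda_iy)/\lambda_i$. For $x\in\bar B$ define

$$w^+(x)=\min_{y\in\partial B}\big(V(y)+\mu\Delta_j(y,x)\big),\qquad w^-(x)=\max_{z\in\partial B}\big(V(z)-\mu\Delta_j(x,z)\big).$$

Then $w^+\le V\le w^-$ on $\partial B$. The triangle inequality gives $w^\pm(x')-w^\pm(x)\le\mu\Delta_j(x,x')$. Hence $w^\pm$ are Lipschitz and $\nabla w^\pm\in\mu a_jK_j$ almost everywhere.

By (6.6), these gradients minimize $\bar g''$ pointwise and stay at a fixed positive distance from the complement of $Z_{g''}$. Replacing $V$ on $B$ by $\max\{V,w^+\}$ or by $\min\{V,w^-\}$ therefore produces elements of $S(g'')$. It follows that all points of the open subsets $\{w^+>V\}$ and $\{w^-<V\}$ of $B$ correspond to slack points of $g''$.

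For $x\in H_j$, Lemma 5.4, (5.1) and (6.5) give

$$w^+(x)-w^-(x)\ge\min_{y,z\in\partial B}\Big(-\Delta_j(y,z)-\frac{\kappa_j}2+\mu\big(\Delta_j(y,z)+\kappa_j\big)\Big)>0.$$

So $H_j$ is covered by those two open sets.

Thus every point of the open set $x_i+\lambda_iH_j$ is slack for every $g''\in\mathcal U'$, and this set is contained in $W(g')$. Its measure is at least $2^{-2n-1}|B_i|$. Summing over the good balls and using $|O\setminus E|<\delta$, we obtain (6.3). $\square$

**Lemma 6.2.** *Let $u\in S(f)$. Assume that every sequence in $S(f)$ converging to $u$ in $L^p$ also converges in $X$. Then $u$ is sharp.*

*Proof.* Suppose not. By Theorem 3.1 and Lemma 6.1, almost every point at which $u$ is flat is slack for $f$. So $u$ is flat on a subset of positive measure of a ball $B'$ on which (6.1) holds for $f$, some $v\in S(f)$ and some $\tau>0$.

Almost everywhere on $B'$ we have $\sigma=0$, and hence $\nabla u\in Z_f$. Thus there are $\beta>0$, a set $E\subset B'$ of positive measure and unit vectors $\nu_y$ such that

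$$\nabla u(y)\pm\beta\nu_y\in Z_f(y)\qquad(y\in E).$$

For $t\in(0,1/2)$ put $u_t=(1-t)u+tv\in S(f)$. This function is Lipschitz on $B'$, and $B(\nabla u_t,t\tau)\subset Z_f$ almost everywhere there. For almost every $y\in E$ the following hold:

- $u_t$ is differentiable at $y$, and $y$ is an $L^p$-Lebesgue point of $\nabla u_t$;
- $Z_f(y)$ contains the $t\tau$-neighborhood of $\Sigma_y=\nabla u_t(y)+[-\beta\nu_y/2,\beta\nu_y/2]$;
- $A_f(y)$ is a single orbit.

By the last property, upper semicontinuity and invariance, $Z_f(x)\to Z_f(y)$ in the Hausdorff metric as $x\to y$. Hence $Z_f(x)$ contains the $t\tau/2$-neighborhood of $\Sigma_y$ for all $x$ near $y$.

Fix a nonzero $\zeta\in C_c^\infty(B;[0,1])$ and a function $\chi\in C_c^\infty(B(0,2);[0,1])$ equal to 1 on $B$. Put $\varphi=\frac12\beta\ell\zeta\sin(x\cdot\nu_y/\ell)$. For small $\ell$, the gradient of $\varphi$ is within $t\tau/4$ of $[-\beta\nu_y/2,\beta\nu_y/2]$, and $\int|\nabla\varphi|^p>c_2\beta^p$, where $c_2>0$ depends only on $\zeta$ and $p$.

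Let $\pi$ be the affine tangent function of $u_t$ at $y$. On $B(y,2\lambda)$ define

$$w=u_t+\chi\Big(\frac{x-y}\lambda\Big)(\pi-u_t)+\lambda\varphi\Big(\frac{x-y}\lambda\Big).$$

On $B(y,\lambda)$, the gradient of $w$ is within $t\tau/4$ of $\Sigma_y$. On the remaining annulus it is a convex combination of $\nabla u_t(x)$ and $\nabla u_t(y)$, up to an error tending uniformly to zero with $\lambda$. So for all small $\lambda$,

$$\nabla w\in Z_f\ \text{a.e.},\qquad|w-u_t|\le t,\qquad\int_{B(y,2\lambda)}|\nabla w-\nabla u_t|^p\ge c_2\beta^p\lambda^n.$$

By Vitali's theorem we can make this replacement in finitely many disjoint balls in $B'$ of total measure greater than $|E|/2$. We obtain $w_t\in S(f)$ with $|w_t-u_t|\le t$, and with $\rho(w_t,u_t)$ bounded below by a positive constant independent of $t$. As $t\to0$, the functions $w_t$ converge to $u$ in $L^p$ but not in $X$. This is a contradiction. $\square$

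*Completion of the proof of Theorem 5.1.* The function $u\mapsto\|\nabla u\|_{L^p}$ is lower semicontinuous on the compact metric space $S(f)$, so its continuity points form a residual set. By the uniform convexity of $L^p$, these points satisfy the assumption of Lemma 6.2. They solve $(P_f)$ by Lemma 2.1.

Let $u_0=0$. Since $0\in Z_f(x)$ for all $x$, we have $0\in S(f)$ and $\sigma=0$. Slack points exist by Lemma 6.1, and the function $v$ in (6.1) stays in $S(f)$ when a small test function supported in $B'$ is added. Hence the convex set $S(f)$ has no isolated points, and its residual subsets are uncountable. $\square$

## 7. The third generic result

**Theorem 7.1.** *Let $G$ be neither polar nor spanning, and let $u_0=0$. Then for a generic $f\in\mathcal M_G$ we have $S(f)=\{0\}$, and $(P_f)$ has no solution.*

We first need an algebraic lemma.

**Lemma 7.2.** *If $G$ is not spanning, there is a unit vector $\eta$ with the following property. For each $M\in R^n$ there are a vector $e$ orthogonal to $GM$ and a linear map $A$ commuting with $G$ such that $Ae=\eta$.*

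*Proof.* Decompose $R^n$ into its isotypic components $Y_i$. Every invariant subspace is the sum of its intersections with the $Y_i$. If each $Y_i$ were the span of an orbit $G\xi_i$, then $\sum\xi_i$ would be spanning. So some component $Y$ is not the span of any orbit. Choose a unit vector $\eta$ in an irreducible subspace $U_0\subset Y$.

Given $M$, the orthogonal projection of $GM$ onto $Y$ is an orbit, and so it does not span $Y$. Hence $Y$ contains an irreducible subspace $U_1$ orthogonal to $GM$. Let $A$ be the orthogonal projection onto $U_1$ followed by an equivariant isomorphism $U_1\to U_0$. Take for $e$ the preimage of $\eta$ in $U_1$. $\square$

*Proof of Theorem 7.1.* Since $G$ is not polar, $0\in Z_g(x)$ for all $g\in\mathcal M_G$ and all $x$. Therefore

$$\inf_XI_g=\int_\Omega m_g,\qquad S(g)=\{v\in X:\nabla v\in Z_g\text{ a.e.}\}.\tag{7.1}$$

Let $f$ be stable, $u\in S(f)$ and $\epsilon\in(0,1/2)$. Take $D_j,V_j$ from (C) with $\delta=\epsilon$. Choose $M_j\in V_j$, and let $e_j,A_j$ be given by Lemma 7.2. Fix $t>0$ so small that

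$$M_j^\pm=(I\pm tA_j^T)^{-1}M_j\in V_j\quad\text{for all }j.$$

The transpose $A_j^T$ also commutes with $G$. Thus for $Q\in G$,

$$QM_j^\pm\cdot(e_j\pm t\eta)=QM_j^\pm\cdot(I\pm tA_j)e_j=QM_j\cdot e_j=0.\tag{7.2}$$

Choose unit vectors $\nu_j\perp e_j$. For $x\in D_j$ put $s_k(x)=\operatorname{sign}\sin(kx\cdot\nu_j)$, and let

$$F_k=\bigcup_j\{x\in D_j:\ |\sin(kx\cdot\nu_j)|\ge1/k\}.$$

Then $|D_j\setminus F_k|\to0$ as $k\to\infty$. Apply Lemma 2.3 on $F_k$, with $M=M_j^\pm$ where $x\in D_j$ and $s_k=\pm1$. We obtain $g_k$ with $\|g_k-f\|\le2\epsilon$.

Let $v_k\in S(g_k)$ be nearest to $u$. By (7.1), $|\nabla v_k|\le C_2$ with $C_2$ depending only on $f$. By (7.1) and (7.2),

$$t\,\partial_\eta v_k=-s_k\,\partial_{e_j}v_k\quad\text{a.e. on }F_k\cap D_j.$$

Pass to a subsequence converging to some $v$, weakly in $W^{1,p}$ and strongly in $L^p$. On $D_j$ the functions $s_k$ are constant in the direction $e_j$ and converge weakly* to zero. So for $\psi\in C_c^\infty(\operatorname{int}D_j)$,

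$$t\int\psi\,\partial_\eta v_k=\int s_k\,v_k\,\partial_{e_j}\psi+o(1)\to0.$$

Hence $\partial_\eta v=0$ on every $D_j$, and

$$\|\partial_\eta u\|_{L^p}\le\|\partial_\eta v\|_{L^p}+\rho(u,v)\le C_2\epsilon^{1/p}+\sup_{\|g-f\|\le2\epsilon}\rho(u,S(g)).$$

By stability, the right side tends to zero with $\epsilon$. Thus $\partial_\eta u=0$, and $u=0$ because $u\in W_0^{1,p}(\Omega)$.

We have shown that $S(f)=\{0\}$ for every stable $f$. By (7.1), such an $f$ admits a minimizer only if $I_f(0)=\int_\Omega m_f$. The set $\{f:I_f(0)>\int_\Omega m_f\}$ is open. It is dense by (C) and Lemma 2.3, applied with nonzero vectors $M_j\in V_j$. Lemma 2.2 completes the proof. $\square$

Theorems 4.1, 5.1 and 7.1 together give the classification.

**Corollary 7.3.** *Let $n\ge2$, $1<p<\infty$, let $\Omega\subset R^n$ be a bounded Lipschitz domain and let $G\subset O(n)$ be a closed subgroup.*

*(i) The problem $(P_f)$ is generically well-posed in $\mathcal M_G$ for every boundary datum if and only if $G$ is polar.*

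*(ii) It is generically solvable for every boundary datum if and only if $G$ is polar or spanning.*

For $n=3$ the alternatives are easy to list. If $R^3$ is a sum of pairwise nonisomorphic irreducible subspaces, then $G$ is spanning. Otherwise $G$ acts by scalars on a plane. In that case it is not spanning, and it is conjugate to a subgroup of $\{\operatorname{diag}(s,s,t):s,t=\pm1\}$. The only nonpolar subgroups of this group are $\{\pm I\}$ and the group itself. The crystallographic point groups are therefore divided as follows.

| Point groups | The generic problem |
|---|---|
| $1,\ 2,\ m,\ mm2,\ 3,\ 3m,\ 4,\ 4mm,\ 6,\ 6mm$ | is well-posed for every $u_0$ |
| $\bar1,\ 2/m$ | has no solution for $u_0=0$ |
| the other twenty | is solvable for every $u_0$, with uncountably many solutions for $u_0=0$ |

## References

[1] J. M. Ball, *Some open problems in elasticity*, in: Geometry, Mechanics, and Dynamics, Springer, New York, 2002, 3–59.

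[2] H. Belcheva and N. Zlateva, *Perturbation method for non-convex variational problems*, arXiv:2606.09053.

[3] P. Celada and S. Perrotta, *Minimizing non convex, multiple integrals: a density result*, Proc. Roy. Soc. Edinburgh Sect. A **130** (2000), 721–741.

[4] A. Cellina, *On minima of a functional of the gradient: sufficient conditions*, Nonlinear Anal. **20** (1993), 343–347.

[5] A. Cellina and C. Mariconda, *The existence question in the calculus of variations: a density result*, Proc. Amer. Math. Soc. **120** (1994), 1145–1150.

[6] B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd ed., Springer, New York, 2008.

[7] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, Boston, 1999.

[8] J. Falcó and D. Isert, *Variational principles and applications to symmetric PDEs*, arXiv:2403.18467.

[9] I. Fonseca, N. Fusco and P. Marcellini, *An existence result for a nonconvex variational problem via regularity*, ESAIM Control Optim. Calc. Var. **7** (2002), 69–95.

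[10] M. K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen **2** (1951), 100–102.

[11] G. Friesecke, *A necessary and sufficient condition for nonattainment and formation of microstructure almost everywhere in scalar variational problems*, Proc. Roy. Soc. Edinburgh Sect. A **124** (1994), 437–471.

[12] M. Giaquinta and E. Giusti, *On the regularity of the minima of variational integrals*, Acta Math. **148** (1982), 31–46.

[13] G. A. Hedlund, *Geodesics on a two-dimensional Riemannian manifold with periodic coefficients*, Ann. of Math. **33** (1932), 719–739.

[14] A. D. Ioffe and A. J. Zaslavski, *Variational principles and well-posedness in optimization and calculus of variations*, SIAM J. Control Optim. **38** (2000), 566–581.

[15] B. Kirchheim, *Rigidity and Geometry of Microstructures*, Lecture Note 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.

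[16] V. J. Mizel and A. J. Zaslavski, *Anisotropic functions: a genericity result with crystallographic implications*, ESAIM Control Optim. Calc. Var. **10** (2004), 624–633.

[17] A. Visintin, *Strong convergence results related to strict convexity*, Comm. Partial Differential Equations **9** (1984), 439–466.

[18] A. J. Zaslavski, *Nonconvex Optimal Control and Variational Problems*, Springer, New York, 2013.

[19] A. J. Zaslavski, *Generic existence of solutions of symmetric optimization problems*, Symmetry **12** (2020), 2004.

[20] A. J. Zaslavski, *Generic well-posedness of symmetric minimization problems*, Appl. Anal. Optim. **5** (2021), 343–356.
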